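\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\HPD}{\mathcal{H}^{PD}}
\newcommand{\HSPD}{\mathcal{H}^{SPD}}

\title{Secrecy and Plausible Deniability with Almost-Directional Baselines: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender wants to inform a receiver with single-crossing preferences through a message that is independent of the state, without inducing an action that her baseline information could not justify. With finitely many states, actions and messages, Cheng, Kim and Tam (2026) show that if at most one baseline message has a non-monotone likelihood, then a direction-ordered information structure is greatest among those meeting both constraints. This paper gives a short, self-contained proof of their theorem. One accounting identity shows that the direction-ordered structure can reproduce behavior under any feasible alternative by a rule that decreases in the state. By single crossing, a rule that does not use the state does at least as well. The argument needs no reduction to signal-based structures and no sequence of swaps.
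\end{abstract}

\newpage
\section{Introduction}

A message that says nothing about the state can still be useful to someone who knows how it is correlated with her other information. Using it may give her away, however, because she may act as she would never have acted without it. \citet{ckt}, henceforth CKT, study a sender who faces both concerns. His message must be independent of the state (\emph{secrecy}). In addition, each action it induces must be optimal, for some admissible preference, given only the receiver's baseline message (\emph{plausible deniability}). Admissible preferences satisfy single crossing and share a default action.

The main theorem of CKT, their Theorem 3, solves the sender's problem when the model is finite and the baseline is \emph{almost-directional}: at most one baseline message has a likelihood that is not monotone in the state. In each state, lay the baseline messages out on the unit interval, with the decreasing ones on the left, the increasing ones on the right, and the remaining one in the middle. The sender reports a location on the interval. With a suitable arrangement inside the two outer groups, this scheme is feasible, and every admissible receiver weakly prefers it to every other feasible scheme.

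CKT prove this by successive improvements. They first reduce the problem to signal-based structures. They then establish a swapping lemma with two cases, one of which has three subcases. An induction over states, with three further cases, sorts an arbitrary structure by repeated swaps. A last step shows that all sorted structures are equivalent.

This paper proves the same theorem (Theorem \ref{thm:main}) by a single comparison. Take any feasible alternative, and let $B$ be any set of the sender's messages. Write $D$ and $I$ for the sets of decreasing and increasing baseline messages, and $s$ for the remaining one. Conditional on any state,
\begin{equation}\label{eq:identity}
\Pr(D)+\Pr(s,B)=\Pr(B)+\Pr(D,B^c)-\Pr(I,B).
\end{equation}
Secrecy makes $\Pr(B)$ constant in the state. Plausible deniability makes $\Pr(D,B^c)$ decreasing and $\Pr(I,B)$ increasing. Hence the left side is decreasing.

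Now write the actions that the receiver takes after $s$ along the middle region, highest first, giving each a length equal to its probability. Every boundary between two actions has the form of the left side of \eqref{eq:identity}, so it moves left as the state rises. At a fixed location, therefore, higher states receive lower actions. A single-crossing receiver can replace such an assignment by one action and lose in no state. The same reasoning applies to the outer regions, and the theorem follows.

The characterization of plausible deniability used here, CKT's Theorem 1, is also proved below (Proposition \ref{prop:pd}), so no result of theirs is assumed. Their other two theorems take a paragraph each (Corollary \ref{cor:sparse} and Proposition \ref{prop:signal}).

\medskip

After a review of earlier work, Section \ref{sec:model} recalls the model and Section \ref{sec:constraints} treats the two constraints. Section \ref{sec:optimal} presents the theorem and its two lemmas. Sections \ref{sec:discussions} and \ref{sec:conclusion} comment on the argument. The appendix contains the proofs.

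\subsection{Related Literature}

The closest work is CKT. The model, the direction-ordered structure and the four results reproved here are theirs, and my proofs of Lemma \ref{lem:rational} and Propositions \ref{prop:pd} and \ref{prop:signal} condense their arguments. Their secrecy constraint comes from \citet{shannon} and is related to the privacy constraint of \citet{strack}. Signal representations are due to \citet{green}. What is new here is Lemma \ref{lem:shift}, which rests on \eqref{eq:identity}, and the resulting proof of optimality.

The method comes from the comparison of experiments in monotone decision problems. Matching quantiles state by state is the idea of \citet{lehmann}. The fact that a single action can replace a decreasing assignment (Lemma \ref{lem:constant}) is taken from \citet{quah}, who use it to extend Lehmann's theorem. \citet{kim} builds on the same property to compare experiments through \emph{monotone quasi-garblings}, which add noise that runs against the state. The rule constructed below is noise of this kind.

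CKT set the Lehmann order aside because pairs of messages have no natural ranking (their footnote 6). I avoid that obstacle by fixing the baseline message and ranking the sender's messages by the actions they induce. \citet{schmutte} use a ranking by induced actions, together with the results of \citet{quah}, in a problem of differential privacy.

\section{The Model}\label{sec:model}

The model and notation follow CKT. The words ``increasing'' and ``decreasing'' are always meant weakly.

\subsection{Setup}

States $\Omega=\{\omega_1,\dots,\omega_n\}$ and actions $A=\{a_{-l},\dots,a_0,\dots,a_L\}$, where $l,L\ge1$, are ordered by index. The prior $\mu$ has full support. A baseline structure $f:\Omega\to\Delta(X)$, with $X$ finite, is given. The sender chooses a finite set $Y$ and a \emph{joint information structure} $h:\Omega\to\Delta(X\times Y)$ whose $X$-marginal is $f$. The receiver sees $(x,y)$ and acts. A set in place of a message denotes a sum, as in $h(x,B|\omega)=\sum_{y\in B}h(x,y|\omega)$.

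A utility $u:A\times\Omega\to\mathbb{R}$ is \emph{single-crossing} \citep{milgrom} if, whenever $a'>a$, the sign of $u(a',\omega)-u(a,\omega)$, taken in $\{-1,0,1\}$, is increasing in $\omega$. The class $\U$ consists of the single-crossing utilities for which $a_0$ is the only optimal action under $\mu$.

For a nonzero likelihood $q:\Omega\to\mathbb{R}_+$, call an action \emph{optimal at $q$} if it maximizes $\sum_\omega\mu(\omega)q(\omega)u(a,\omega)$. After $(x,y)$, the receiver takes an action $a_{x,y}(u)$ that is optimal at $h(x,y|\cdot)$.\footnote{The proofs allow any tie-breaking rule. They also apply if Definition \ref{def:pd} is imposed on every optimal action.}

\subsection{The Two Constraints}

\begin{definition}
The structure $h$ satisfies \textbf{secrecy} if, for each $y$, the probability $h(X,y|\omega)$ is a number $g(y)$ that does not depend on $\omega$.
\end{definition}

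\begin{definition}\label{def:pd}
The structure $h$ satisfies \textbf{plausible deniability} if, whenever $u\in\U$ and $(x,y)$ has positive probability, $a_{x,y}(u)$ is optimal at $f(x|\cdot)$ for some $\tilde u\in\U$.
\end{definition}

Write $\HPD$ for the plausibly deniable structures and $\HSPD$ for those that are also secret.

\subsection{The Sender's Problem}

The value of $h$ to a receiver with utility $u$ is
\[
V_u(h)=\sum_{x,y}\max_{a\in A}\sum_\omega\mu(\omega)h(x,y|\omega)u(a,\omega).
\]
Say that $h$ \emph{dominates} $h'$ if $V_u(h)\ge V_u(h')$ for all $u\in\U$. A member of a set of structures is \emph{greatest} if it dominates every member. The sender looks for a greatest element of $\HSPD$.

\section{Plausible Deniability and Secrecy}\label{sec:constraints}

\subsection{Plausible Deniability as Monotonicity}

Whether an action above the default can be justified depends only on whether the likelihood ever rises.

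\begin{lemma}\label{lem:rational}
Let $q:\Omega\to\mathbb{R}_+$ be nonzero.
\begin{enumerate}[(i)]
\item If $q$ is decreasing, no action above $a_0$ is optimal at $q$ for any $u\in\U$.
\item If $q$ is not decreasing, then for some $u\in\U$ the optimal actions at $q$ are exactly those above $a_0$.
\end{enumerate}
Both statements also hold with ``increasing'' and ``below'' in place of ``decreasing'' and ``above.''
\end{lemma}

Split $X$ into three sets. The set $D$ contains the messages for which $f(x|\cdot)$ is decreasing, $I$ contains those for which it is increasing and not constant, and $S$ contains the rest.

\begin{proposition}[CKT, Theorem 1]\label{prop:pd}
A structure $h$ belongs to $\HPD$ if and only if $h(d,y|\cdot)$ is decreasing and $h(i,y|\cdot)$ is increasing for all $d\in D$, $i\in I$ and $y\in Y$. In that case $h(x,y|\cdot)$ is constant whenever $f(x|\cdot)$ is.
\end{proposition}

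\subsection{Secrecy through Signal Representations}

Let $\lambda$ be Lebesgue measure on $T=[0,1)$.\footnote{CKT include the endpoint $1$, which has measure zero.} A \emph{signal representation} of $f$ is a measurable map $\psi:\Omega\times T\to X$ such that, in each state $\omega$, the \emph{$x$-region} $\{t:\psi(\omega,t)=x\}$ has measure $f(x|\omega)$.

Group the locations $t$ into finitely many cells $T_y$ according to the function $\psi(\cdot,t)$. The \emph{signal-based} structure $h_\psi$ draws $t$ uniformly and independently of the state, and reports $x=\psi(\omega,t)$ together with the cell of $t$. It is secret because the cell is independent of the state. Writing
\[
E(x,t)=\{\omega:\psi(\omega,t)=x\},
\]
we have $h_\psi(x,y|\omega)=\lambda(T_y)\mathbf{1}\{\omega\in E(x,t)\}$ for any $t\in T_y$. Therefore
\begin{equation}\label{eq:value}
V_u(h_\psi)=\int_T\sum_x\max_{a\in A}\sum_{\omega\in E(x,t)}\mu(\omega)u(a,\omega)\,dt.
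\end{equation}

\section{Optimal Communication}\label{sec:optimal}

\subsection{The Direction-Ordered Structure}\label{sec:construction}

Put $T_1(\omega)=f(D|\omega)$ and $T_2(\omega)=1-f(I|\omega)$. Both are decreasing, and $T_2(\omega)-T_1(\omega)=f(S|\omega)$. A representation is \emph{direction-ordered} if in each state it uses $D$ on $[0,T_1(\omega))$, $S$ on $[T_1(\omega),T_2(\omega))$, and $I$ on $[T_2(\omega),1)$.

We build one in layers, with all intervals closed on the left and open on the right. Set $f(d|\omega_{n+1})=f(i|\omega_0)=0$ for $d\in D$ and $i\in I$, so that $T_1(\omega_{n+1})=0$ and $T_2(\omega_0)=1$. For $k=1,\dots,n$:
\begin{enumerate}[(i)]
\item cut $[T_1(\omega_{k+1}),T_1(\omega_k))$ into intervals labeled by $d\in D$, of lengths $f(d|\omega_k)-f(d|\omega_{k+1})$, and let $\delta(t)$ be the label of $t$;
\item cut $[T_2(\omega_k),T_2(\omega_{k-1}))$ into intervals labeled by $i\in I$, of lengths $f(i|\omega_k)-f(i|\omega_{k-1})$, and let $\iota(t)$ be the label of $t$.
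\end{enumerate}
Define
\begin{equation}\label{eq:psi}
\psi(\omega,t)=\delta(t)\ \text{ if }t<T_1(\omega),\qquad
\psi(\omega,t)=\iota(t)\ \text{ if }t\ge T_2(\omega),
\end{equation}
and fill $[T_1(\omega),T_2(\omega))$ with one interval of length $f(s|\omega)$ for each $s\in S$.

The lengths telescope, so $\psi$ is a direction-ordered representation of $f$. Because $T_1$ and $T_2$ are decreasing, $\mathbf{1}\{\psi(\omega,t)=x\}$ is decreasing in $\omega$ for $x\in D$ and increasing for $x\in I$. Proposition \ref{prop:pd} then gives $h_\psi\in\HSPD$. From now on, $\psi$ denotes this representation.

\subsection{Almost-Directional Baselines}

\begin{theorem}[CKT, Theorem 3]\label{thm:main}
If $f$ is almost-directional, that is, if $|S|\le1$, then the direction-ordered structure $h_\psi$ is a greatest element of $\HSPD$.
\end{theorem}

The proof uses two lemmas. Define the \emph{rank} of a location as the length of the part of its own region that lies to its left:
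\[
\rho(\omega,t)=\lambda\{t'<t:\psi(\omega,t')=\psi(\omega,t)\}.
\]
The first lemma holds all that we need from the constraints, and the second all that we need from preferences.

\begin{lemma}\label{lem:shift}
Let $h\in\HPD$, $B\subseteq Y$ and $t\in T$. For each $x\in D\cup I$, the function
\[
\omega\longmapsto h(x,B|\omega)-\rho(\omega,t)
\]
is decreasing on $E(x,t)$. If $h$ is also secret and $S=\{s\}$, the same holds for $x=s$.
\end{lemma}

\begin{lemma}[\citealp{quah}]\label{lem:constant}
Let $u$ be single-crossing, let $E\subseteq\Omega$ be nonempty, and let $\beta:E\to A$ be decreasing. Then some $b\in\beta(E)$ satisfies $u(b,\omega)\ge u(\beta(\omega),\omega)$ for all $\omega\in E$.
\end{lemma}

\subsubsection{Outline of the Proof of Theorem \ref{thm:main}}

Fix $h\in\HSPD$ and $u\in\U$. In each state, fill the $x$-region of $\psi$ from left to right with actions in descending order. Give action $a$ a length equal to the probability, under $h$ in that state, that the baseline message is $x$ and the receiver chooses $a$. This defines a rule $\beta(\omega,t)$ that earns exactly $V_u(h)$. The receiver cannot follow it, since it depends on the state. By Lemma \ref{lem:shift}, however, $\beta(\cdot,t)$ is decreasing on each $E(x,t)$. Lemma \ref{lem:constant} then supplies a weakly better action that depends only on $(x,t)$.

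\begin{example}
Consider the configuration in CKT's Figure 5, where Blackwell comparisons do not suffice. There are three states and two equally likely messages $y,y'$. Across the states, the baseline message is $(d,s,i)$ under $y$ and $(s,s,s)$ under $y'$. The receiver takes $a_0$ after $(s,y')$. Suppose that she takes $a>a_0$ after $(s,y)$, which reveals $\omega_2$. The table shows $\psi$, with $\beta$ in parentheses on the $s$-regions.
\[
\begin{array}{c|cc}
 & t<1/2 & t\ge1/2\\ \hline
\omega_1 & d & s\ (a_0)\\
\omega_2 & s\ (a) & s\ (a_0)\\
\omega_3 & s\ (a_0) & i
\end{array}
\]
The actions decrease down each column. On the right, the receiver can simply take $a_0$ after $s$. On the left, she can take $a$: it is at least as good as $a_0$ in $\omega_2$, and hence also in $\omega_3$.
\end{example}

\subsection{Other Baselines}

When there are several non-monotone messages, the same proof works as long as the middle regions of different states do not overlap.

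\begin{corollary}[CKT, Theorem 4]\label{cor:sparse}
Let $S$ have any size, and suppose that for all $1<k<n$,
\[
f(S|\omega_k)\le\min\bigl\{f(D|\omega_{k-1})-f(D|\omega_k),\ f(I|\omega_{k+1})-f(I|\omega_k)\bigr\}.
\]
Then the secret structure $h_\psi$ is greatest in $\HPD$, and hence in $\HSPD$.
\end{corollary}

The reduction with which CKT begin is not used above. It follows by applying the construction of Section \ref{sec:construction} conditionally on each of the sender's messages.

\begin{proposition}[CKT, Theorem 2]\label{prop:signal}
For any baseline $f$, each $h\in\HSPD$ is a garbling of a signal-based structure in $\HSPD$.
\end{proposition}

\section{Discussions}\label{sec:discussions}

\paragraph{On the Form of the Improvement}
The proof compares payoffs state by state. For each $h\in\HSPD$ and $u\in\U$ it produces an action $b(x,t)$, which can be taken to be a step function of $t$. Under $h_\psi$, the receiver can draw $t$ uniformly from the reported cell and play $b(x,t)$. When $|S|\le1$, this gives her at least her expected payoff under $h$ conditional on every state.

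\paragraph{On the Role of a Single Non-Monotone Message}
In the comparison, both the secrecy of $h$ and the assumption $|S|\le1$ enter only through the case $x=s$ of Lemma \ref{lem:shift}. Plausible deniability does not restrict $h(s,B|\cdot)$, but secrecy determines it as a residual, $g(B)-h(D,B|\cdot)-h(I,B|\cdot)$. With several non-monotone messages, only the sum of their likelihoods is determined in this way, and \eqref{eq:identity} no longer controls each of them.

\section{Conclusion}\label{sec:conclusion}

With an almost-directional baseline, behavior under any secret and plausibly deniable structure can be obtained from the direction-ordered structure by a rule that assigns lower actions to higher states. Such dependence on the state is of no use to a single-crossing receiver. This explains why one structure is best for all admissible receivers, and it connects the theorem of CKT to Lehmann's method of comparing experiments.

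\appendix
\part*{Appendix}
\numberwithin{equation}{section}

\section{Proofs for Section \ref{sec:constraints}}

Reversing the orders of both states and actions preserves single crossing. It exchanges ``decreasing'' with ``increasing'' for likelihoods, and ``above $a_0$'' with ``below $a_0$.'' This is the symmetry used in this section.

\subsection{Proof of Lemma \ref{lem:rational}}

\begin{proof}
\textbf{(i).} Let $a>a_0$ and $r=u(a,\cdot)-u(a_0,\cdot)$, so that $\mathbb{E}_\mu[r]<0$. Let $\omega^*$ be the highest state at which $r$ is negative. By single crossing, $r$ is negative up to $\omega^*$ and nonnegative above it. Hence $qr\le q(\omega^*)r$ in every state, and $\mathbb{E}_\mu[qr]<0$ if $q(\omega^*)>0$. If $q(\omega^*)=0$, then $q$ is positive only where $r$ is negative, and again $\mathbb{E}_\mu[qr]<0$. Thus $a$ is strictly worse than $a_0$ at $q$.

\medskip\noindent
\textbf{(ii).} Choose $k$ and $\theta\in(0,1)$ with $q(\omega_k)<\theta q(\omega_{k+1})$. Define $r$ by
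\[
\bigl(\mu(\omega_j)r(\omega_j)\bigr)_{j=1}^n=(-\varepsilon,\dots,-\varepsilon,-1,\theta,\varepsilon,\dots,\varepsilon),
\]
with $-1$ in position $k$. For small $\varepsilon>0$, we have $\mathbb{E}_\mu[r]<0<\mathbb{E}_\mu[qr]$. Let $u(a,\cdot)$ equal $r$ for $a>a_0$, zero for $a=a_0$, and a constant less than $\min r$ for $a<a_0$. The payoff difference between a higher and a lower action is then $r$, identically zero, or everywhere positive. So $u\in\U$, and the optimal actions at $q$ are those above $a_0$.

The last sentence of the lemma follows by symmetry.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pd}}

\begin{proof}
\textbf{Only if.} Suppose $h(d,y|\cdot)$ is not decreasing for some $d\in D$. By Lemma \ref{lem:rational}(ii), some $u\in\U$ has $a_{d,y}(u)>a_0$. By Lemma \ref{lem:rational}(i), no $\tilde u\in\U$ makes this action optimal at $f(d|\cdot)$. The case of $I$ is symmetric.

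\medskip\noindent
\textbf{If.} When $f(x|\cdot)$ is constant, the functions $h(x,y|\cdot)$ are decreasing with a constant sum, so each is constant. Thus $h(x,y|\cdot)$ is decreasing whenever $f(x|\cdot)$ is, and increasing whenever $f(x|\cdot)$ is.

If $a_{x,y}(u)>a_0$, then $h(x,y|\cdot)$ is not decreasing, by Lemma \ref{lem:rational}(i). So $f(x|\cdot)$ is not decreasing, and Lemma \ref{lem:rational}(ii) supplies $\tilde u$. The case $a_{x,y}(u)<a_0$ is symmetric. The action $a_0$ is justified by $\tilde u(a,\omega)=\mathbf{1}\{a=a_0\}$.
\end{proof}

\section{Proofs for Section \ref{sec:optimal}}

\subsection{Proof of Lemma \ref{lem:shift}}

\begin{proof}
Let $\omega\in E(x,t)$ and write $B^c=Y\setminus B$.

If $x=d\in D$, then by \eqref{eq:psi} the rank $\rho(\omega,t)$ equals $c=\lambda\{t'<t:\delta(t')=d\}$, which does not depend on $\omega$. The function is $h(d,B|\omega)-c$.

If $x=i\in I$, then $\rho(\omega,t)=f(i|\omega)-c'$, where $c'=\lambda\{t'\ge t:\iota(t')=i\}$. The function is $c'-h(i,B^c|\omega)$.

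If $x=s$ and $S=\{s\}$, then $\rho(\omega,t)=t-f(D|\omega)$. By secrecy, the function is
\[
f(D|\omega)+h(s,B|\omega)-t=g(B)+h(D,B^c|\omega)-h(I,B|\omega)-t.
\]
All three expressions are decreasing by Proposition \ref{prop:pd}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:constant}}

\begin{proof}
Use induction on $|E|$, the case $|E|=1$ being trivial. Let $\bar\omega=\max E$ and $a=\beta(\bar\omega)$, and let $b$ be the action obtained for $E\setminus\{\bar\omega\}$. Then $b\ge a$. If $u(b,\bar\omega)\ge u(a,\bar\omega)$, then $b$ works for $E$. Otherwise single crossing gives $u(a,\omega)>u(b,\omega)$ for all $\omega\le\bar\omega$, so $a$ works.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Section \ref{sec:construction} showed that $h_\psi\in\HSPD$. Fix $h\in\HSPD$ and $u\in\U$. Put $B_{x,a}=\{y:a_{x,y}(u)\ge a\}$, assigning arbitrary actions to pairs of probability zero.

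In state $\omega$, the $x$-region is a finite union of half-open intervals, and $\rho(\omega,\cdot)$ slides them together onto $[0,f(x|\omega))$. The number $h(x,B_{x,a}|\omega)$ decreases in $a$ and equals $f(x|\omega)$ at the lowest action. We can therefore define an action $\beta(\omega,t)$, for $t$ in the $x$-region, by
\begin{equation}\label{eq:beta}
\beta(\omega,t)\ge a\iff\rho(\omega,t)<h(x,B_{x,a}|\omega)\qquad(a\in A).
\end{equation}
The part of the $x$-region on which $\beta(\omega,t)\ge a$ has length $h(x,B_{x,a}|\omega)$. So, in each state, $\beta(\omega,t)$ with $t$ uniform has the same distribution as $a_{x,y}(u)$ under $h$. It follows that
\[
V_u(h)=\int_T\sum_x\sum_{\omega\in E(x,t)}\mu(\omega)\,u(\beta(\omega,t),\omega)\,dt.
\]

By Lemma \ref{lem:shift}, if the right side of \eqref{eq:beta} holds at a state in $E(x,t)$, it holds at every lower state in $E(x,t)$. Hence $\beta(\cdot,t)$ is decreasing on $E(x,t)$, and Lemma \ref{lem:constant} gives
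\[
\sum_{\omega\in E(x,t)}\mu(\omega)\,u(\beta(\omega,t),\omega)\le\max_{b\in A}\sum_{\omega\in E(x,t)}\mu(\omega)\,u(b,\omega).
\]
Sum over $x$, integrate over $t$, and use \eqref{eq:value} to obtain $V_u(h)\le V_u(h_\psi)$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} holds for every direction-ordered representation $\psi'$ with $h_{\psi'}\in\HPD$. By Proposition \ref{prop:pd}, such a representation has the form \eqref{eq:psi} outside its null cells, with $\delta=\psi'(\omega_1,\cdot)$ and $\iota=\psi'(\omega_n,\cdot)$. Its rank is uniformly distributed on each region of positive measure, by the probability integral transform. The proof uses no other property of the construction.
\end{remark}

\subsection{Proof of Corollary \ref{cor:sparse}}

\begin{proof}
If $n\le2$, then $S$ is empty. If $n\ge3$, the hypothesis says that $T_2(\omega_k)\le T_1(\omega_{k-1})$ and $T_2(\omega_{k+1})\le T_1(\omega_k)$ for $1<k<n$. The intervals $[T_1(\omega),T_2(\omega))$ are then pairwise disjoint, so $|E(s,t)|\le1$ for all $s\in S$. In either case, the conclusion of Lemma \ref{lem:shift} holds for every $x\in X$ and every $h\in\HPD$. The proof of Theorem \ref{thm:main} therefore applies to every $h\in\HPD$.
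\end{proof}

\subsection{Proof of Proposition \ref{prop:signal}}

\begin{proof}
For each $y$ with $g(y)>0$, secrecy makes $f_y(x|\omega)=h(x,y|\omega)/g(y)$ an information structure. Its likelihoods are decreasing for $x\in D$ and increasing for $x\in I$, which is all that the construction in Section \ref{sec:construction} requires. Cut $T$ into intervals $J_y$ of lengths $g(y)$. On $J_y$, place a rescaled copy of that construction for $f_y$, keeping the same sets $D$, $S$ and $I$. The resulting map $\tilde\psi$ satisfies
\[
\lambda\{t\in J_y:\tilde\psi(\omega,t)=x\}=h(x,y|\omega),
\]
so it represents $f$. As before, $\mathbf{1}\{\tilde\psi(\omega,t)=x\}$ is decreasing in $\omega$ for $x\in D$ and increasing for $x\in I$, so $h_{\tilde\psi}\in\HSPD$. To garble $h_{\tilde\psi}$ into $h$, keep $x$, draw $t$ uniformly from the reported cell, and announce the $y$ with $t\in J_y$.
\end{proof}

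\end{document}
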